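# The Paired Assignment Problem over Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the paired assignment problem every task needs two qualified agents. We study how to complete all tasks in the fewest rounds, when a task takes one round and an agent works on at most one task per round. This problem contains edge coloring of multigraphs and is NP-hard. We give a polynomial-time algorithm that uses at most six rounds more than the rounded-up linear programming bound, and hence at most six more than the optimum. The result allows arbitrary lists of admissible pairs, costs, and a matroid constraint on the chosen pairs. If a task may take up to $D$ rounds, not necessarily consecutive, the loss is $6D$ and the running time is also polynomial in $D$. The main step is a rounding theorem that preserves all odd-set inequalities of the matching polytope up to an additive error. The Goldberg–Seymour theorem then supplies the schedule.

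## Keywords

Paired Assignment, Edge Coloring, Linear Programming, Basic Solutions, Iterative Rounding

## 1. Introduction

### 1.1. Problem Definition

There is a set of agents and a nonempty set $J$ of tasks. Each task has a nonempty list of admissible pairs of distinct agents. A set of tasks is *completable* if its members can be given admissible pairs with no agent used twice. In Melkonian's paired assignment problem [1], every pair of qualified agents is admissible, and one looks for a largest completable set.

The tasks outside that set may still have to be done. We therefore ask for the least number $\chi$ of completable sets, or *rounds*, that partition $J$. The fractional version $\chi^*$ is the least total of nonnegative weights on completable sets such that each task is covered with weight exactly 1. Clearly $\chi\ge\lceil\chi^*\rceil$.

Our proof works in a more general model with the following data.

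- A loopless multigraph $G=(V,E)$, whose vertices are agents and whose edges are *options*. Option $e$ has a rational cost $c_e$ and an integer duration $d_e\in\{1,\dots,D\}$.
- A partition of $V$ into *periods* $V_1,\dots,V_h$, with positive integer lengths $k_1,\dots,k_h$. Both ends of every option lie in the same period. An agent available in several periods has one vertex in each.
- A matroid on $E$ with rank function $r$, given by an independence oracle. The chosen options must form a base.

The basic problem has one period, unit durations, and one option for each task and each of its admissible pairs. A base consists of one option per task.

A *schedule* for a base assigns to each of its options $e$ a set of $d_e$ rounds in the period of $e$. These rounds need not be consecutive. Options with a common endpoint must receive disjoint sets.

Let $\delta(v)$ be the set of options at $v$, and let $E[U]$ be the set of options with both ends in $U$. For $z\in\mathbb R^E$ and $S\subseteq E$, put
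$$z(S)=\sum_{e\in S}z_e,\qquad \ell_z(S)=\sum_{e\in S}d_ez_e .$$
An *odd set* is a subset of a single period with an odd number of vertices. Consider the linear program (LP):

$$\min\ \sum_{e\in E}c_ex_e \tag{1}$$

$$\text{s.t.}\quad x(E)=r(E),\quad x(S)\le r(S)\quad\text{for each }S\subseteq E, \tag{2}$$

$$\ell_x(\delta(v))\le k_i\quad\text{for each }i\text{ and each }v\in V_i, \tag{3}$$

$$\ell_x(E[U])\le k_i\,\frac{|U|-1}{2}\quad\text{for each }i\text{ and each odd }U\subseteq V_i, \tag{4}$$

$$x\ge0. \tag{5}$$

The integer solutions of (2) and (5) are the incidence vectors of bases. Constraint (3) bounds the workload of an agent. Constraint (4) reflects that at most $(|U|-1)/2$ pairs inside $U$ can work at once. So every base that can be scheduled within the lengths $k_i$ is feasible for (LP).

### 1.2. Applications

One example in [1] concerns tourist groups, each of which needs two guides who speak its language. If not all groups can be served on one day, then $\chi$ is the number of days required. Oral examinations with two examiners are similar, and the lists can exclude pairs with a conflict of interest.

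In a storage network, a transfer occupies a sender and a receiver. If a file has several copies and several acceptable destinations, the pair is part of the decision. Its duration and cost may depend on that pair.

### 1.3. Literature Review

For a single round, the problem of [1] is a matroid parity problem on a transversal matroid. It reduces to nonbipartite matching, even with weights [2] [3]. With arbitrary lists, a single round already contains three-dimensional matching.

If every task has only one admissible pair, then $\chi$ is the chromatic index of a multigraph, which is NP-hard to compute [4]. In this case Edmonds' matching polytope theorem [5] determines $\chi^*$, and Kahn [6] proved $\chi=(1+o(1))\chi^*$. The Goldberg–Seymour theorem gives $\chi\le\lceil\chi^*\rceil+1$. It was proved by Chen, Jing and Zang [7], and a polynomial-time algorithm was given by Chen, Hao, Yu and Zang [8]. These results take the pairs as given.

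When a task chooses a single agent, additive rounding of workloads is due to Lenstra, Shmoys and Tardos [9], and with costs to Shmoys and Tardos [10]. For pairs with unit durations, the degree-bounded matroid theorem of Király, Lau and Singh [11] gives a base that violates (3) by at most 1. With Shannon's edge-coloring bound [12], this yields $\lfloor 3(k+1)/2\rfloor$ rounds when (LP) is feasible for length $k$. The factor $3/2$ cannot be removed by controlling workloads alone; see Example 1.

Feige, Ofek and Wieder [13] studied how many edges of a multigraph can be colored with $k$ colors. They estimated this number within a factor that tends to 1 as $k$ grows. Covering by common independent sets of two matroids is treated in [14] [15], but odd-set constraints do not arise there. We know of no earlier bound with a constant additive loss when the pairs may be chosen.

We borrow three ideas. Uncrossing tight odd sets is classical [16], and we use it in the manner of Jain [17]. The count in Lemma 2 builds on [11]. Keeping fictitious edge values in a linear program, so that its constraints can still be uncrossed, resembles the ghost values of Hershkowitz, Klein and Zenklusen [18].

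### 1.4. Our Results

Our main result is Theorem 4. If (LP) is feasible, then some base of cost at most the optimum of (LP) can be scheduled with $k_i+6D$ rounds in each period $i$. The base and the schedule can be found in time polynomial in the input size and $D$.

For tasks of unit duration with arbitrary lists, this gives three polynomial-time algorithms.

- All tasks can be completed in at most $\lceil\chi^*\rceil+6$ rounds.
- For nonnegative task weights, the best weight achievable in $k$ rounds can be achieved in $k+6$ rounds. A fraction $k/(k+6)$ of it can be achieved in $k$ rounds.
- If the least weighted average completion time is $\mu$, a schedule with average at most $\mu+11\sqrt\mu$ can be found.

The difficulty is that one option appears in exponentially many constraints (4). We keep all of them and gradually remove variables from them. This is done by refining a partition of the agents. The same partition bounds both the rank of the tight constraints and the accumulated error.

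The Goldberg–Seymour theorem is used as a black box, and only in the last step. We do not claim that the constant 6 is best possible.

### 1.5. Outline of Paper

Section 2 bounds the rank of the tight constraints of (LP). Section 3 explains how the partition is refined. Section 4 contains the algorithm, its analysis and its consequences. Section 5 lists open questions.

## 2. Description of Tight Constraints of the LP-Relaxation

Let $Q$ be the set of vectors that satisfy (3), (4) and (5).

**Definition 1** Let $\Pi$ be a partition of $V$. Its classes are called **blocks**. An option is **internal** if its ends lie in the same block, and **external** otherwise.

**Theorem 1** *Let $y\in Q$, and let $\Pi$ be a partition of $V$. Let $I$ be a set of internal options on which $y$ is positive. Then the rows of (3) and (4) that are tight at $y$, restricted to the columns in $I$, have rank at most $2(|V|-|\Pi|)$.*

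**Proof:** Dividing column $e$ by $d_e$ does not change the rank. So we work with the incidence vectors $a_v$ of $\delta(v)$ and $b_U$ of $E[U]$. For disjoint $X$ and $Y$, let $b_{X,Y}$ be the incidence vector of the options joining $X$ to $Y$.

Two sets *cross* if they intersect and neither contains the other. A family with no crossing pair is *laminar*. Call an odd set tight if (4) holds for it with equality at $y$. Singletons are always tight.

Let $U$ and $L$ be crossing tight odd sets. They lie in the same period, say of length $k$.

*Case 1.* Suppose $|U\cap L|$ is odd. Then $|U\cup L|$ is odd, and
$$b_U+b_L+b_{U\setminus L,\;L\setminus U}=b_{U\cap L}+b_{U\cup L}. \tag{6}$$

*Case 2.* Suppose $|U\cap L|$ is even. Then $|U\setminus L|$ and $|L\setminus U|$ are odd, and
$$b_U+b_L+b_{U\cap L,\;V\setminus(U\cup L)}=b_{U\setminus L}+b_{L\setminus U}+\sum_{v\in U\cap L}a_v. \tag{7}$$

In either case, take the inner product with the vector $(d_ey_e)_{e\in E}$. The first two terms on the left give exactly $k(|U|+|L|-2)/2$. By (3) and (4), the right side gives at most this number. So both odd sets on the right are tight, and the third vector on the left vanishes on $I$.

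Fix a maximal laminar family $\mathcal L$ of tight odd sets, and restrict all vectors to $I$. We claim that for every tight odd set $U$, the vector $b_U$ lies in the span of
$$\{a_v:v\in V\}\cup\{b_L:L\in\mathcal L\}. \tag{8}$$

We use induction on the number of members of $\mathcal L$ that cross $U$. If there are none, then $U\in\mathcal L$ by maximality. Otherwise choose $L\in\mathcal L$ crossing $U$. The set $L$ crosses none of $U\cap L$, $U\cup L$, $U\setminus L$ and $L\setminus U$. Suppose another $R\in\mathcal L$ crosses one of these four sets.

- If $R\subseteq L$, then $R$ meets both $U\cap L$ and $L\setminus U$, and misses $U\setminus L$.
- If $R\supseteq L$, then $R$ misses a point of $U\setminus L$.
- If $R\cap L=\emptyset$, then $R$ meets both $U$ and its complement, and misses $U\cap L$.

In each case $R$ crosses $U$. So each of the four sets crosses fewer members of $\mathcal L$ than $U$ does. The claim now follows from (6) or (7).

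It remains to bound the dimension of the span of (8). Since the options in $I$ are internal,
$$b_L=\sum_{W\in\Pi}b_{L\cap W}.$$
A block of size 1 contributes only zero vectors. A block $W$ with $|W|\ge2$ contributes the $|W|$ vectors $a_v$ with $v\in W$, and the vectors $b_{L\cap W}$.

The sets $L\cap W$ of size at least 2, together with $W$, form a laminar family with at most $|W|-1$ distinct members. The vector $b_W=\frac12\sum_{v\in W}a_v$ is redundant. Hence $W$ contributes dimension at most $|W|+(|W|-2)=2(|W|-1)$. Summing over the blocks proves the theorem. $\square$

We also need a standard fact about the matroid constraints.

**Lemma 1** *Let $x$ satisfy (2) and (5), and let $F=\{e:0<x_e<1\}$. The rows of (2) that are tight at $x$, restricted to $F$, have rank at most $x(F)$.*

**Proof:** By submodularity of $r$, the sets $S$ with $x(S)=r(S)$ are closed under union and intersection. Take a maximal chain $\emptyset=S_0\subset\dots\subset S_t=E$ of such tight sets. Call the differences $S_i\setminus S_{i-1}$ layers.

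If $S$ is tight, then so is $S_{i-1}\cup(S\cap S_i)$, which therefore equals $S_{i-1}$ or $S_i$. Thus every tight set is a union of layers, and the rank is at most the number of layers that meet $F$.

The sum of $x$ over a layer is an integer. So a layer that meets $F$ contributes a positive integer to $x(F)$. $\square$

## 3. Reducing the Number of Tight Constraints by Splitting Blocks

The following example shows why (4) must be maintained during rounding.

**Example 1** Six agents are all qualified for $6t$ tasks. If each of three disjoint pairs receives $2t$ tasks, then $2t$ rounds suffice. Now divide the agents into two triples, and give $t$ tasks to each pair within a triple. Every agent again has workload $2t$, but $3t$ rounds are needed.

We cannot simply discard some of the constraints (4), because the proof of Theorem 1 uses the whole family. Instead, when an option becomes external, we record its current value and use that number in its place in the system defining $Q$. By Theorem 1, a finer partition gives a smaller rank bound. The price is that the option may later rise above its recorded value.

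**Definition 2** Let $x\in[0,1]^E$. The **slack** of option $e$ is $s_e=\lceil x_e\rceil-x_e$. A block $W$ is **light** if $|W|\ge2$ and
$$s(E[W])\le3(|W|-1).$$

A light block may contain small subsets with large slack, so we do not always split it into singletons.

**Theorem 2** *A light block can be partitioned in polynomial time into at least two parts with the following property. For any $t\ge1$ of the parts, the options joining two different parts among them have total slack at most $3(t-1)$.*

**Proof:** For a partition $\pi$ of the block $W$, let $C(\pi)$ be the set of options joining different parts. Put
$$\varphi(\pi)=3(|\pi|-1)-s(C(\pi)).$$
Start with the partition into singletons. It has $\varphi\ge0$ because $W$ is light. While some $t$ parts violate the stated property, merge them into one.

Every merge reduces the number of parts and strictly increases $\varphi$. The partition with a single part has $\varphi=0$, so it is never reached. The final partition has the required property.

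To find a violating family $\mathcal T$ of parts, consider $3|\mathcal T|$ minus the slack between different members of $\mathcal T$. This is a submodular function of $\mathcal T$. For each part, minimize it over the families containing that part, which takes polynomial time [19]. A violation exists exactly when one of these minima is less than 3. $\square$

## 4. Algorithm for Paired Assignment over Many Rounds

Assume that (LP) is feasible. The algorithm maintains:

- a partition $\Pi$, initially $\{V_1,\dots,V_h\}$;
- a recorded value $y_e$ for each external option;
- a set $A$ of *guarded* agents, initially $V$;
- a set of variables permanently fixed at 0 or 1, initially empty.

For a vector $x$, define $\hat x_e=x_e$ if $e$ is internal, and $\hat x_e=y_e$ if $e$ is external. The residual program (RLP) minimizes (1) subject to the following conditions:

1) $x$ satisfies (2) and (5) and agrees with the fixed variables;
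2) $x$ satisfies (3) at every guarded agent;
3) $\hat x\in Q$.

Condition 3 imposes (3) on $\hat x$ at every agent, guarded or not. Initially there are no external options, and (RLP) is the same as (LP).

**Algorithm 4.1** Repeat the following steps.

*Step 1.* Find a basic optimal solution $x$ of (RLP). Fix every variable that equals 0 or 1. If $x$ is integral, return $B=\{e:x_e=1\}$.

*Step 2.* If some guarded agent $v\in V_i$ has $\ell_{\lceil x\rceil}(\delta(v))<k_i+6D$, remove $v$ from $A$ and go to Step 1.

*Step 3.* Otherwise, split a light block as in Theorem 2. Record $y_e=x_e$ for every option that becomes external.

Splitting a block does not change the current vector $\hat x$. So the current solution remains feasible in the next iteration, and the optimal cost never increases.

### 4.1. Existence of a Light Block

**Lemma 2** *Whenever the algorithm reaches Step 3, there is a light block.*

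**Proof:** Suppose there is none. Let $F\ne\emptyset$ be the set of fractional coordinates of $x$. Then
$$s(F)>0,\qquad x(F)+s(F)=|F|,$$
and $s$ vanishes outside $F$.

Since $x$ is basic, the tight rows of (RLP), restricted to $F$, have rank $|F|$. Tight nonnegativity constraints and the equations for fixed variables vanish on $F$. The other rows form three groups.

*Matroid constraints.* By Lemma 1, their rank is at most $x(F)$.

*Constraints of guarded agents.* Let $v\in A$. Step 2 did not apply and $x$ satisfies (3) at $v$, so
$$\ell_s(\delta(v))=\ell_{\lceil x\rceil}(\delta(v))-\ell_x(\delta(v))\ge6D.$$
Hence $s(\delta(v))\ge6$. Each option has two ends, so $6|A|\le2s(F)$. This group has rank at most $s(F)/3$.

*Constraints on $\hat x$.* These rows are zero in the external columns. On the internal options of $F$ we have $\hat x_e=x_e>0$. By Theorem 1, this group has rank at most $2\sum_{W\in\Pi}(|W|-1)$. We also have
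$$3\sum_{W\in\Pi}(|W|-1)<s(F).$$
If some block has at least two vertices, this holds because no block is light. Otherwise it holds because $s(F)>0$. So this group has rank less than $2s(F)/3$.

The total rank is less than $x(F)+s(F)=|F|$, a contradiction. $\square$

### 4.2. Quality of the Algorithm Output

**Theorem 3** *If (LP) is feasible, Algorithm 4.1 runs in polynomial time and returns a base whose cost is at most the optimum of (LP). Its incidence vector $z$ satisfies*
$$\ell_z(\delta(v))\le k_i+6D-1\quad\text{for each }v\in V_i, \tag{9}$$
$$\ell_z(E[U])\le(k_i+6D)\,\frac{|U|-1}{2}\quad\text{for each odd }U\subseteq V_i. \tag{10}$$

**Proof:** By Lemma 2, every iteration except the last removes a guarded agent or increases the number of blocks. So there are at most $2|V|$ iterations. The final solution is integral and satisfies (2) and (5), so it is a base. Its cost is at most the initial optimum.

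*Workloads.* If $v$ is still guarded at the end, then $z$ satisfies (3) at $v$. Otherwise, let $x$ be the solution at which $v$ was removed from $A$. The zero coordinates of $x$ were fixed, so $z\le\lceil x\rceil$. Thus $\ell_z(\delta(v))<k_i+6D$. Both sides are integers, which gives (9).

*Odd sets.* Put $\sigma_e=\lceil y_e\rceil-y_e$ for external options, and $\sigma_e=0$ for internal ones. For a nonempty set $U$, let $n(U)$ be the number of blocks that meet $U$. We claim that throughout the algorithm
$$\sigma(E[U])\le3\,(n(U)-1). \tag{11}$$

Initially $\sigma=0$. Suppose a block $W$ is split. If $U$ misses $W$, neither side of (11) changes. Otherwise $U$ meets $t\ge1$ of the new parts, and $n(U)$ grows by $t-1$. Each newly external option in $E[U]$ joins two of these $t$ parts, and its value of $\sigma$ is its current slack. By Theorem 2, the left side grows by at most $3(t-1)$. This proves (11).

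At termination we have $z\le\hat z+\sigma$. For an internal option this is an equality. For an external option it says $z_e\le\lceil y_e\rceil$, which holds because an option recorded at 0 was also fixed at 0.

Since $\hat z\in Q$ and $n(U)\le|U|$, we obtain
$$\ell_z(E[U])\le\ell_{\hat z}(E[U])+D\,\sigma(E[U])\le k_i\frac{|U|-1}{2}+3D(|U|-1).$$
This is (10).

*Running time.* Constraints (2) can be separated by submodular minimization. Separation over $Q$ reduces, in each period $i$, to separating the vector $(d_e\hat x_e/k_i)$ from the matching polytope. This is polynomial by the method of Padberg and Rao [20]. A basic optimal solution of (RLP) can therefore be found by the ellipsoid method [19].

We must also check that the recorded values stay short. Let $q$ be a common denominator of those recorded so far. The right-hand sides of (RLP) are integer multiples of $1/q$, and its coefficients are integers of absolute value at most $D$. By Cramer's rule, the next basic solution has a common denominator $qq'$ with $q'\le|E|!\,D^{|E|}$. All values lie in $[0,1]$ and there are at most $2|V|$ iterations. So the encoding lengths remain polynomial. $\square$

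We now use the Goldberg–Seymour theorem in the following form.

**Theorem A** ([7]; [8, Theorem 1.1]) *Let $H$ be a loopless multigraph and let $K$ be a positive integer. Suppose every vertex has degree at most $K-1$, and every vertex set $U$ of odd size spans at most $K(|U|-1)/2$ edges. Then the edges of $H$ can be partitioned into at most $K$ matchings, in time $O(|V(H)|^5|E(H)|^3)$.*

**Theorem 4** *Suppose (LP) is feasible. Then some base of cost at most the optimum of (LP) has a schedule with at most $k_i+6D$ rounds in each period $i$. The base and the schedule can be found in time polynomial in the input size and $D$.*

**Proof:** Take the base from Theorem 3. Form a multigraph $H_i$ on $V_i$ by replacing each chosen option $e$ in that period with $d_e$ parallel edges. By (9) and (10), Theorem A applies to $H_i$ with $K=k_i+6D$. Use one round for each matching. The copies of $e$ lie in different matchings, so $e$ receives $d_e$ distinct rounds. Options with a common endpoint receive disjoint sets of rounds. $\square$

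A loss linear in $D$ is unavoidable relative to (LP). Take one task with $D$ disjoint options, each of duration $D$. The vector with all entries $1/D$ is feasible for length 1, but every schedule needs $D$ rounds.

### 4.3. Consequences

In this subsection all tasks take one round, and their lists of admissible pairs are arbitrary. In particular, the results apply to the model of [1].

**Corollary 1** *We have $\lceil\chi^*\rceil\le\chi\le\lceil\chi^*\rceil+6$. A schedule with at most $\lceil\chi^*\rceil+6$ rounds can be found in polynomial time.*

**Proof:** Take weights $\lambda_S$ on completable sets that attain $\chi^*$. For each $S$, fix a matching of options that completes it. Let $x$ be the sum of the incidence vectors of these matchings, weighted by $\lambda_S$.

The options of each task have total value 1. Constraints (3) and (4) hold with length $\chi^*$, because each matching satisfies them with length 1. So the least positive integer $k$ for which (LP) is feasible satisfies $k\le\lceil\chi^*\rceil\le|J|$. Find this $k$ and apply Theorem 4. $\square$

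**Corollary 2** *Let the tasks have rational weights $w_j\ge0$, and let $w^*$ be the largest weight that can be completed in $k\ge1$ rounds. In polynomial time one can complete weight at least $w^*$ in $k+6$ rounds, or at least $\frac{k}{k+6}w^*$ in $k$ rounds.*

**Proof:** Give every option of task $j$ the cost $-w_j$. For each task, add an option of cost 0 between two new private agents. It stands for leaving the task undone. With length $k$, the optimum of (LP) is at most $-w^*$. Theorem 4 gives the first schedule. Its $k$ heaviest rounds give the second. $\square$

**Corollary 3** *Let the tasks have rational weights $w_j\ge0$ with sum 1. Let $\mu$ be the minimum of $\sum_jw_jt_j$ over all schedules, where $t_j$ is the round of task $j$. A schedule of value at most $\mu+11\sqrt\mu$ can be found in polynomial time.*

**Proof:** Some optimal schedule uses at most $|J|$ rounds. Divide time into $|J|$ consecutive periods of lengths $k_i=i$, and copy all agents and options into each period. A base chooses one option per task over all periods.

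If every period is lengthened by 6, period $i$ ends at time $T_i=i(i+1)/2+6i$. Give the options of task $j$ in period $i$ the cost $w_jT_i$.

A round $t$ in the original period $i$ satisfies $t\ge i(i-1)/2+1$. Therefore
$$T_i\le t+7i-1\le t+11\sqrt t,$$
where we used $(7i-1)^2\le121\,(i^2-i+2)/2$.

So an optimal schedule gives a solution of (LP) of cost at most $\sum_jw_j(t_j+11\sqrt{t_j})$. By concavity, this is at most $\mu+11\sqrt\mu$. In the schedule from Theorem 4, each task placed in period $i$ is finished by time $T_i$. Its value is therefore at most its cost. $\square$

## 5. Future Directions

Several questions remain open.

**The best constant.** The best constant in Corollary 1 lies between 1 and 6. The lower bound comes from the Petersen graph, for which $\chi^*=3$ and $\chi=4$. Is it always true that $\chi\le\lceil\chi^*\rceil+1$?

**A combinatorial algorithm.** Algorithm 4.1 uses the ellipsoid method. It would be useful to obtain a constant additive loss by reassignment along paths, in the spirit of [1].

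**Other matroids.** In matroid parity, the elements of a matroid are divided into pairs. Call a set of pairs completable if its union is independent, and assume that each single pair is completable. Corollary 1 covers all transversal matroids: the options of a pair are the ways to match its two elements to distinct agents.

The bound does not extend to all matroids. Take $3t$ pairs, grouped into $t$ triples. Consider the rank-4 matroid whose bases are all four-element sets except the unions of two pairs from different triples. This standard construction is even strongly base orderable [21, Lemma 3.1]. A completable set has at most two pairs and lies within one triple. Hence $\chi=2t$, while $\chi^*=3t/2$.

Is $\chi-\chi^*$ bounded for gammoids, or for all linear matroids?

## References

[1] Melkonian, V. (2014) The Paired Assignment Problem. *Open Journal of Discrete Mathematics*, **4**.

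[2] Tong, P., Lawler, E.L. and Vazirani, V.V. (1984) Solving the Weighted Parity Problem for Gammoids by Reduction to Graphic Matching. In: *Progress in Combinatorial Optimization*, Academic Press, 363-374.

[3] Arulselvan, A., Cseh, Á., Groß, M., Manlove, D.F. and Matuschke, J. (2018) Matchings with Lower Quotas: Algorithms and Complexity. *Algorithmica*, **80**, 185-208.

[4] Holyer, I. (1981) The NP-Completeness of Edge-Coloring. *SIAM Journal on Computing*, **10**, 718-720.

[5] Edmonds, J. (1965) Maximum Matching and a Polyhedron with 0,1-Vertices. *Journal of Research of the National Bureau of Standards*, **69B**, 125-130.

[6] Kahn, J. (1996) Asymptotics of the Chromatic Index for Multigraphs. *Journal of Combinatorial Theory, Series B*, **68**, 233-254.

[7] Chen, G., Jing, G. and Zang, W. (2019) Proof of the Goldberg-Seymour Conjecture on Edge-Colorings of Multigraphs. arXiv:1901.10316.

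[8] Chen, G., Hao, Y., Yu, X. and Zang, W. (2024) A Short Proof of the Goldberg-Seymour Conjecture. arXiv:2407.09403.

[9] Lenstra, J.K., Shmoys, D.B. and Tardos, É. (1990) Approximation Algorithms for Scheduling Unrelated Parallel Machines. *Mathematical Programming*, **46**, 259-271.

[10] Shmoys, D.B. and Tardos, É. (1993) An Approximation Algorithm for the Generalized Assignment Problem. *Mathematical Programming*, **62**, 461-474.

[11] Király, T., Lau, L.C. and Singh, M. (2012) Degree Bounded Matroids and Submodular Flows. *Combinatorica*, **32**, 703-720.

[12] Shannon, C.E. (1949) A Theorem on Coloring the Lines of a Network. *Journal of Mathematics and Physics*, **28**, 148-152.

[13] Feige, U., Ofek, E. and Wieder, U. (2002) Approximating Maximum Edge Coloring in Multigraphs. *APPROX 2002, Lecture Notes in Computer Science*, **2462**, 108-121.

[14] Davies, J. and McDiarmid, C. (1976) Disjoint Common Transversals and Exchange Structures. *Journal of the London Mathematical Society*, **14**, 55-62.

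[15] Arndt, S., Moseley, B., Pruhs, K., Swamy, C. and Zlatin, M. (2026) Approximation Algorithms for Matroid-Intersection Coloring with Applications to Rota's Basis Conjecture. arXiv:2604.03735.

[16] Cunningham, W.H. and Marsh, A.B. (1978) A Primal Algorithm for Optimum Matching. *Mathematical Programming Study*, **8**, 50-72.

[17] Jain, K. (2001) A Factor 2 Approximation Algorithm for the Generalized Steiner Network Problem. *Combinatorica*, **21**, 39-60.

[18] Hershkowitz, D.E., Klein, N. and Zenklusen, R. (2024) Ghost Value Augmentation for $k$-Edge-Connectivity. *Proceedings of the 56th ACM Symposium on Theory of Computing*.

[19] Grötschel, M., Lovász, L. and Schrijver, A. (1988) *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

[20] Padberg, M.W. and Rao, M.R. (1982) Odd Minimum Cut-Sets and $b$-Matchings. *Mathematics of Operations Research*, **7**, 67-80.

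[21] Soto, J.A. (2011) A Simple PTAS for Weighted Matroid Matching on Strongly Base Orderable Matroids. arXiv:1102.3491.
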